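# Finite-Dimensional Quasiconcave Duals for Arbitrary Multiobjective Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Kim, and Lee showed that the Wolfe or Mond–Weir dual solution attached to a properly efficient point need not be properly efficient. We prove that every program with $p$ objectives, ordered componentwise, has for each prescribed trade-off bound $M$ a dual free of this defect. No convexity, closedness, or constraint qualification is assumed. The dual maximizes $p$ fixed upper semicontinuous quasiconcave functions on a fixed convex subset of $R^N$, $N=(p+3)3^{p-1}$, subject to infinitely many linear inequalities. A primal point is properly efficient with bound $M$ if and only if its value is attained in the dual, and the dual solution is then properly efficient with the same bound. The same functions turn every multiobjective program into a quasiconvex program with the same efficient and properly efficient values. For problems with bounded image, the dual objectives can be made continuous, at the cost of an arbitrarily small increase of the dual bound and a larger dimension that still depends only on $p$. We also show that a single dual cannot serve all bounds, that concave objectives are impossible in general, that the ordering cone must be simplicial, and that a universal Borel lifting needs dimension at least $2^p-1$.

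**Key Words.** Multiobjective programs, properly efficient points, duality, quasiconcavity, nonconvex optimization.

## 1. Introduction

Let $S$ be a nonempty set and let $f=(f_1,\dots,f_p):S\to R^p$ be an arbitrary map. We study the problem

$$\text{(VP)}\qquad \min\ f(x),\quad \text{s.t. } x\in S.$$

For $y,z\in R^p$, we write $y\le z$ [resp. $y<z$] if this inequality holds in every coordinate. We denote by $\|\cdot\|$ the maximum norm and by $d^+,d^-$ the positive and negative parts of a vector $d$. For $M>0$, put

$$D_M=\{d\in R^p:\ \|d^+\|>M\|d^-\|\}.$$

This set is open, contains $R^p_+\setminus\{0\}$, and satisfies $D_M+R^p_+\subset D_M$.

A point $x^0\in S$ is *efficient* if $f(x^0)-f(x)\notin R^p_+\setminus\{0\}$ for all $x\in S$. It is *properly efficient with bound $M$* if

$$f(x^0)-f(x)\notin D_M,\qquad \text{for all } x\in S.$$

It is *properly efficient* if this holds for some $M$. This is the definition of Geoffrion (Ref. 1), with its constant displayed. For maximization problems, the differences are reversed.

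By a *dual* of (VP) we mean a problem of maximizing a map $H:Q\to R^p$ for which weak duality holds:

$$H(v)-f(x)\notin R^p_+\setminus\{0\},\qquad \text{for all } v\in Q,\ x\in S.$$

The dual is *quasiconcave* if $Q$ is a convex subset of a Euclidean space and every $H_i$ is quasiconcave.

Sach, Kim, and Lee (Ref. 2) refuted several theorems, among them those of Refs. 3–5, according to which a properly efficient primal point yields a properly efficient dual point. They recovered the conclusion under a closedness assumption on the dual image. Sach and Tuan (Ref. 6) later gave conditions for duality with Benson proper efficiency on both sides under generalized convexity. These papers lead to a basic question: which problems have a well-structured dual with the same notion of solution?

If no structure is requested, one can simply maximize $z$ over the complement of $f(S)+D_M$. But this feasible set is the complement of a union of cones. In scalar optimization, by contrast, the Lagrange dual is a concave problem whatever the primal may be.

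In vector optimization, convexity is generally lost in passing to the classical duals, even when the primal is linear; see Refs. 7–8 and Remark 7.3 of Ref. 9. Geometric duality (Ref. 10) restores it for linear problems by changing the ordering cone and giving up the equality of objective values. Duality for quasiconcave primal problems was studied in Ref. 11. For nonconvex problems, one uses nonlinear separation (Ref. 12) or augmented Lagrangians (Ref. 13). The front of a nonconvex problem can also be convexified by rescaling the objectives, if it is smooth (Ref. 14) or finite (compare the exponential map of Ref. 15), but the rescaling depends on the problem. We know of no earlier result that gives a finite-dimensional quasiconcave dual for an arbitrary problem.

In this paper, we construct one. The objective functions and the dimension depend only on $p$, and the data of (VP) enter only through linear inequalities (Theorem 4.1). For each prescribed $M$, strong duality holds with proper efficiency, and with the bound $M$, on both sides. The underlying fact is a universality theorem (Theorem 3.1). It also shows that every Pareto front in $R^p$ is the front of a quasiconvex problem in a fixed dimension. Theorem 4.2 gives continuous objectives when $f(S)$ is bounded. Sections 2 and 5 show which features of these results cannot be improved.

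The proof approximates the sign of a difference by a quotient and then clears denominators. This device comes from Beigel, Reingold, and Spielman (Ref. 16). We make the approximation uniform over all pairs of distinct real numbers by using two functions on a Cantor set, in the spirit of the constructions of Whitney (Ref. 17) and Kolmogorov (Ref. 18).

We use the elementary half of the theorem of Geoffrion: a minimizer of a positively weighted sum of the $f_i$ is properly efficient. We need also the following result of Ref. 19. Let $K\subset R^p$ be a closed convex pointed cone with nonempty interior, and let $K^+$ be its dual cone. A map $H$ on a convex set is *$K$-quasiconcave* if all the sets $\{v:H(v)\in z+K\}$ are convex.

**Theorem 1.1.** If $H$ is $K$-quasiconcave, then $\langle\ell,H(\cdot)\rangle$ is quasiconcave for every extreme direction $\ell$ of $K^+$.

## 2. Counterexamples

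The examples of this section concern all possible duals. The first one uses the primal problem of Counterexample 2.1 of Ref. 2.

**Counterexample 2.1.** Let $S=(-\infty,-1]$ and $f(x)=(x,x^2)$. Each $x^0\in S$ minimizes $-2x^0f_1+f_2$, and hence is properly efficient.

Suppose that a dual attains all the values $f(x)$. In passing from the value $f(x^0)$ to the value $f(x)$, with $x<x^0$, the ratio of gain to loss in the dual is

$$[x^2-(x^0)^2]/(x^0-x)=-(x+x^0)\to+\infty,\qquad\text{as } x\to-\infty.$$

So none of the corresponding dual solutions is properly efficient. Some restriction, such as a prescribed bound $M$, is therefore unavoidable.

Next, suppose that a dual with a convex feasible set and concave objectives attains $f(-1)$ and $f(-3)$. At the midpoint of the two dual solutions, its value is at least $(-2,5)$. Since $f(-2)=(-2,4)$, weak duality fails. Thus, quasiconcavity cannot be strengthened to concavity.

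The second example shows that continuous objectives cannot, in general, reach all the lower bounds of a problem when trade-offs are unrestricted.

**Counterexample 2.2.** Let $p=4$, $S=[0,1]$, and $f(t)=(t,t,-t,-t)$. Put $W=f(S)+\operatorname{int}R^4_+$. None of the points $f(t)+e_i$ belongs to $W$, where $e_i$ is the $i$th unit vector. We claim that there is no convex set $Q\subset R^n$ and no continuous map $H:Q\to R^4\setminus W$ with quasiconcave components such that all these points belong to $H(Q)-R^4_+$.

Assume the contrary. We may suppose that $Q$ has nonempty interior. Each $H_i$ has only countably many local maximum values on $Q$. Choose $y=f(t)$ such that, for every $i$, $y_i$ is not such a value of $H_i$. Choose $v^i\in Q$ with $H(v^i)\ge y+e_i$.

The sets $U_i=\{v\in Q:H_i(v)>y_i\}$ are nonempty, convex, and open relative to $Q$, and they have no common point. Separating $U_1\times\dots\times U_4$ from the diagonal, we obtain affine functions $h_i$, not all zero, such that

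$$h_1+\dots+h_4=0,\qquad h_i\le0 \text{ on } U_i .$$

Some $h_k$ is then positive at a point of $Q$. Since $U_k$ is a neighborhood of $v^k$ in $Q$, it follows that $h_k(v^k)<0$. For $i\ne k$, we have $H_i(v^k)\ge y_i$, so $v^k\in\operatorname{cl}U_i$ by the choice of $y$. Hence $h_i(v^k)\le0$. This contradicts $\sum_i h_i=0$.

The third example shows that the theory is confined to *simplicial* cones, that is, linear images of $R^p_+$ with nonempty interior.

**Counterexample 2.3.** Let the cone $K$ of Theorem 1.1 be nonsimplicial. Then $K^+$ has $p+1$ pairwise nonproportional extreme directions $\ell_j$ which span $R^p$. They satisfy a nontrivial relation

$$\sum_{j\in A}c_j\ell_j=\sum_{j\in B}c_j\ell_j,$$

with $c_j>0$ and $A\cap B=\emptyset$. By pointedness and extremality, $B$ has at least two elements. Put

$$\tau=\sum_{j\in A}c_j\ell_j+\sum_{j\notin A\cup B}\ell_j .$$

Averaging the two sides of the relation shows that $\tau$ is a positive combination of all the $\ell_j$. Hence $\tau\in\operatorname{int}K^+$.

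At most $p-1$ indices lie outside $B$. So there is a Euclidean unit vector $d$ orthogonal to all $\ell_j$, $j\notin B$, and therefore to $\tau$. Choose $\varepsilon>0$ such that $\tau^\pm:=\tau\pm\varepsilon d\in\operatorname{int}K^+$. Choose $e$ with $\langle\tau,e\rangle=\varepsilon$ and $\langle d,e\rangle=0$.

Consider the linear problem of minimizing $y$, with respect to $K$, subject to

$$\langle\tau^+,y\rangle\ge0,\qquad \langle\tau^-,y\rangle\ge0.$$

The points $y^\pm=e\mp d$ are feasible, and $y^\pm$ minimizes the strictly positive functional $\tau^\pm$.

Suppose that a dual with respect to $K$ attains $y^+$ and $y^-$, at points $v^+$ and $v^-$. Suppose also that its feasible set is convex, that its objective $H$ is $K$-quasiconcave, and that $h^\pm:=\langle\tau^\pm,H(\cdot)\rangle$ are upper semicontinuous. Weak duality gives $\min(h^+,h^-)\le0$.

On the segment $[v^+,v^-]$, Theorem 1.1 gives $\langle\ell_j,H(v)\rangle\ge\langle\ell_j,e\rangle$ for $j\notin B$. Hence $h^++h^-\ge2\varepsilon$ there. The segment is thus covered by the disjoint closed sets $\{h^+\ge2\varepsilon\}$ and $\{h^-\ge2\varepsilon\}$. The first contains $v^-$ and the second contains $v^+$, which is impossible.

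## 3. Universal Objective Functions

**Theorem 3.1.** Let $N=(p+3)3^{p-1}$. There exist a convex set $\Omega\subset R^N$, a map $G:\Omega\to R^p$ with upper semicontinuous quasiconcave components, and Borel maps $\xi:R^p\to\Omega$ and $a:R^p\to R^N$ such that:

(i) $G(\xi(z))=z$, for all $z\in R^p$;

(ii) $\langle a(y),\xi(z)\rangle\ge0$, unless $y<z$;

(iii) for each $v\in\Omega$, every neighborhood of $G(v)$ contains a point $y$ with $\langle a(y),v\rangle<0$.

We need two lemmas. Let $m$ be the least integer with $2^m\ge16p$, and let $\theta=2^{-m}$. Let $\Gamma$ be the compact space of sequences $s=(s(1),s(2),\dots)$ of zeros and ones. Define continuous functions on $\Gamma$ by

$$b(s)=\sum_k s(k)2^{-k},\qquad w(s)=\sum_k s(k)\theta^{k},\qquad q(s)=\sum_k s(k)\theta^{2k}.$$

We write $s\succ t$ if $s\ne t$ and the first digit in which they differ equals $1$ in $s$. Observe that $b(s)>b(t)$ implies $s\succ t$. Put

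$$\rho(s,t)=[w(s)-w(t)]^2,\qquad \alpha(s,t)=\tfrac12[\rho(s,t)-q(s)+q(t)].$$

The first lemma says that $\alpha/\rho$ is close to $0$ when $s\succ t$ and is at least nearly $1$ when $t\succ s$, however near $s$ and $t$ may be.

**Lemma 3.1.** If $s\succ t$, then $w(s)>w(t)$ and

$$|\alpha(s,t)|\le2\theta\rho(s,t),\qquad \alpha(t,s)\ge(1-2\theta)\rho(s,t), \tag{1}$$

$$\rho(s,t)\ge(\theta^2/2)\,|b(s)-b(t)|^{2m}. \tag{2}$$

**Proof.** Let $k$ be the first digit in which $s$ and $t$ differ. Summing geometric series, we get

$$\frac{1-2\theta}{1-\theta}\le\frac{w(s)-w(t)}{\theta^k}\le\frac1{1-\theta},\qquad 
\frac{1-2\theta^2}{1-\theta^2}\le\frac{q(s)-q(t)}{\theta^{2k}}\le\frac1{1-\theta^2}.$$

Since $\theta\le1/16$, it follows that

$$1-4\theta\le\frac{(1-2\theta^2)(1-\theta)}{1+\theta}\le\frac{q(s)-q(t)}{\rho(s,t)}\le\frac{1-\theta}{(1+\theta)(1-2\theta)^2}\le1+4\theta .$$

This gives (1). Inequality (2) follows from $\rho(s,t)\ge\theta^{2k}/2$ and $|b(s)-b(t)|\le2^{1-k}$. □

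From now on, $s=(s_1,\dots,s_p)$ and $t=(t_1,\dots,t_p)$ denote points of $\Gamma^p$. For a number $\omega\ge0$, set

$$\rho_j=\rho(s_j,t_j)+\omega,\qquad \Pi=\prod_{j=1}^p\rho_j,$$

$$L_i(s,t)=\Big[\alpha(s_i,t_i)-\frac{\rho_i}{4p}\Big]\prod_{j\ne i}\rho_j. \tag{3}$$

**Lemma 3.2.** If $\Pi=0$, then all $L_i(s,t)$ vanish. If $\Pi>0$, then the following statements hold:

(a) if $s_i\succ t_i$ or $s_i=t_i$, then $L_i(s,t)\le-\Pi/(8p)$;

(b) if $t_j\succ s_j$ and $\omega\le\rho(s_j,t_j)/2$ for some $j$, then $L_j(s,t)>0$ and $\sum_iL_i(s,t)>0$.

**Proof.** If $\rho_j=0$, then $s_j=t_j$ and $\alpha(s_j,t_j)=0$. This proves the first assertion.

Let $\Pi>0$ and $n_i=\alpha(s_i,t_i)/\rho_i$. Then $L_i=[n_i-1/(4p)]\,\Pi$. By (1) and $2\theta\le1/(8p)$, we always have $n_i\ge-1/(8p)$. In case (a), we have also $n_i\le1/(8p)$, as required.

In case (b), $n_j\ge(2/3)(1-2\theta)\ge7/12$. Hence $L_j>0$ and

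$$\sum_i[n_i-1/(4p)]\ge 7/12-1/8-1/4>0. \qquad\square$$

**Proof of Theorem 3.1.** Take $\omega=0$. Let $\Phi:\Gamma^p\to R^N$ be the continuous map whose coordinates are the $3^p+p3^{p-1}$ functions

$$\prod_{j}w(s_j)^{k_j},\qquad q(s_i)\prod_{j\ne i}w(s_j)^{k_j},\qquad k_j\in\{0,1,2\},\ \ 1\le i\le p.$$

Expanding (3), we find continuous maps $a_i:\Gamma^p\to R^N$ such that

$$L_i(s,t)=\langle a_i(t),\Phi(s)\rangle .$$

Let $\hat\Omega=\operatorname{conv}\Phi(\Gamma^p)$. For $u\in[0,1]$ and $v\in\hat\Omega$, define

$$C_i(u)=\operatorname{conv}\{\Phi(s):b(s_i)\ge u\},\qquad \hat G_i(v)=\max\{u\in[0,1]:v\in C_i(u)\}.$$

By the Carathéodory theorem, the set $\{(v,u):v\in C_i(u)\}$ is compact. So the maximum exists, and $\{\hat G_i\ge u\}=C_i(u)$. Thus, $\hat G_i$ is upper semicontinuous and quasiconcave.

Denote by $v^{(i)}$ the coordinate of $v$ corresponding to the function $w(s_i)$. If $u>b(s_i)$, then Lemma 3.1 shows that $v^{(i)}>w(s_i)$ for all $v\in C_i(u)$. Consequently,

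$$\hat G_i(\Phi(s))=b(s_i). \tag{4}$$

Put

$$\Omega=\{v\in\hat\Omega:0<\hat G_i(v)<1,\ i=1,\dots,p\}.$$

The condition $\hat G_i(v)>0$ defines a convex set. The set $C_i(1)$ is the face of $\hat\Omega$ on which $v^{(i)}$ takes its maximum value $\theta/(1-\theta)$. So the condition $\hat G_i(v)<1$ means that $v^{(i)}<\theta/(1-\theta)$. Therefore, $\Omega$ is convex.

Fix an increasing homeomorphism $\varphi:R\to(0,1)$. For $y\in R^p$, let $\sigma(y)\in\Gamma^p$ consist of the binary expansions of $\varphi(y_1),\dots,\varphi(y_p)$ that do not end in a string of ones. Define

$$G_i=\varphi^{-1}\circ\hat G_i,\qquad \xi(z)=\Phi(\sigma(z)),\qquad a(y)=\sum_{i=1}^p a_i(\sigma(y)).$$

The maps $\xi$ and $a$ are Borel, and (i) follows from (4).

To prove (ii), let $z_j\le y_j$ for some $j$, and apply Lemma 3.2 with $s=\sigma(z)$ and $t=\sigma(y)$. Either $\Pi=0$, or else $t_j\succ s_j$ and part (b) applies. In both cases, $\sum_iL_i(s,t)\ge0$.

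To prove (iii), let $v\in\Omega$. For each $i$, write $v$ as a convex combination of finitely many points $\Phi(s)$ with $b(s_i)\ge\hat G_i(v)$. In the given neighborhood, choose $y<G(v)$ such that $\varphi(y_j)\ne b(s_j)$ for all $j$ and all the finitely many $s$ occurring in these $p$ representations. Let $t=\sigma(y)$. Then $\Pi>0$ for all these $s$.

Every $s$ in the $i$th representation satisfies $s_i\succ t_i$. So Lemma 3.2(a) gives $\langle a_i(t),v\rangle<0$. Summing over $i$ completes the proof. □

For $W\subset R^p$, define the convex set

$$Q(W)=\{v\in\Omega:\langle a(y),v\rangle\ge0\ \text{for all } y\in W\}.$$

**Corollary 3.1.**

(a) If $W$ is open and $W+R^p_+\subset W$, then $\xi(R^p\setminus W)\subset Q(W)$ and $G(Q(W))=R^p\setminus W$.

(b) For every $Z\subset R^p$,

$$Z\subset G(\operatorname{conv}\xi(Z))\subset Z-R^p_+. \tag{5}$$

If $Z$ is compact, then $\operatorname{cl}\operatorname{conv}\xi(Z)$ is a compact subset of $\Omega$, and (5) holds with this set in place of $\operatorname{conv}\xi(Z)$.

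**Proof.** (a) If $z\notin W$, then no $y\in W$ satisfies $y<z$. By (ii) and (i), $\xi(z)\in Q(W)$ and $G(\xi(z))=z$. If $G(v)\in W$, then (iii) shows that $v\notin Q(W)$.

(b) The first inclusion follows from (i). Suppose that $Z$ is compact. On $\operatorname{conv}\xi(Z)$, each $\hat G_i$ is bounded below by a positive constant, and each $v^{(i)}$ is bounded above by a constant smaller than $\theta/(1-\theta)$. Both bounds pass to the closure, which is therefore a compact subset of $\Omega$.

The set $W=R^p\setminus(Z-R^p_+)$ satisfies the assumptions of (a), and $Q(W)$ is convex and closed relative to $\Omega$. Hence $\operatorname{cl}\operatorname{conv}\xi(Z)\subset Q(W)$, which gives the second inclusion. For arbitrary $Z$, apply this to the finite subsets of $Z$. □

**Corollary 3.2.** Every problem (VP) has the same efficient values, and for each $M$ the same properly efficient values with bound $M$, as the problem

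$$\min\ -G(v),\quad\text{s.t. } v\in\operatorname{conv}\xi(-f(S)).$$

The objectives of this problem are lower semicontinuous and quasiconvex. If $f(S)$ is compact, its feasible set can be replaced by its closure, which is compact.

**Proof.** By Corollary 3.1(b), the image of this problem lies between $f(S)$ and $f(S)+R^p_+$. Both $R^p_+\setminus\{0\}$ and $D_M$ are stable under addition of $R^p_+$, and the assertions follow. □

**Remark 3.1.** The ordinary relaxation of $f(S)$ to its convex hull loses the unsupported efficient values. The relaxation in Corollary 3.2 loses none. Moreover, if $v$ is a convex combination of the points $\xi(-f(x^k))$, then (5) shows that one of the $x^k$ satisfies $f(x^k)\le-G(v)$.

## 4. Strong Duality

For $M>0$, consider the following problem:

$$\begin{array}{lll}\text{(VD}_M)&\max& G(v),\\ &\text{s.t.}& \langle a(f(x)+d),v\rangle\ge0,\quad x\in S,\ d\in D_M,\\ && v\in\Omega.\end{array}$$

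**Theorem 4.1.** For every problem (VP) and every $M>0$, problem $(\mathrm{VD}_M)$ is a quasiconcave dual of (VP) with upper semicontinuous objectives. It has the following properties:

(i) $G(v)-f(x)\notin D_M$, for every feasible $v$ and every $x\in S$;

(ii) every point of $R^p$ outside $f(S)+D_M$ is the value of a feasible point;

(iii) a point $x^0\in S$ is properly efficient with bound $M$ if and only if there is a feasible $v^0$ with $G(v^0)=f(x^0)$, in which case one can take $v^0=\xi(f(x^0))$;

(iv) every $v^0$ as in (iii) is a properly efficient point of $(\mathrm{VD}_M)$ with bound $M$.

**Proof.** The feasible set is $Q(W)$, where $W=f(S)+D_M$. This set $W$ satisfies the assumptions of Corollary 3.1(a), which gives (i) and (ii). Weak duality is contained in (i).

A point $x^0$ is properly efficient with bound $M$ exactly when $f(x^0)\notin W$. So (iii) follows from the same corollary. Finally, (i) with $x=x^0$ says that $G(v)-G(v^0)\notin D_M$ for all feasible $v$, which is (iv). □

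**Remark 4.1.** Every properly efficient point is covered by Theorem 4.1 for all large $M$. This includes the points in the three counterexamples of Ref. 2. A linear change of coordinates extends the theorem to every simplicial ordering cone. By Counterexample 2.3, no other closed convex pointed cone with nonempty interior admits such a result, even for linear problems.

When no common bound is prescribed, the obstruction of Counterexample 2.1 is the only one.

**Corollary 4.1.** Let $E$ be a nonempty set of properly efficient values of (VP). The following statements are equivalent:

(a) some dual of (VP) attains each point of $E$ at a properly efficient solution;

(b) each point of $E$ is properly efficient for the problem of maximizing $z$ subject to $z\in E$;

(c) the problem of maximizing $G$ on $\operatorname{conv}\xi(E)$ is a quasiconcave dual with the property stated in (a).

**Proof.** If (a) holds, the dual image contains $E$, which gives (b). Assume (b). By (5), the image of the problem in (c) lies between $E$ and $E-R^p_+$. Weak duality holds because the points of $E$ are efficient values of (VP). The bounds in (b) remain valid on $E-R^p_+$, because $D_M+R^p_+\subset D_M$. This proves (c), and (c) implies (a). □

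We now show that a bound on trade-offs also makes continuous objectives possible. Suppose that $f(S)$ is bounded. After a translation and a positive scaling, which do not change the bounds, we may assume that $f(S)\subset[0,1]^p$.

**Theorem 4.2.** Let $N'=\binom{2mp+3p}{3p}$ and $0<M<M'$. There exist a compact convex set $\Omega'\subset R^{N'}$, a continuous map $G':\Omega'\to[0,1]^p$ with quasiconcave components, and a map $a':[0,1]^p\to R^{N'}$, all depending only on $p,M,M'$, with the following property. Whenever $f(S)\subset[0,1]^p$, the problem

$$\begin{array}{lll}\text{(VD)}'&\max& G'(v),\\ &\text{s.t.}& \langle a'(y),v\rangle\ge0,\quad y\in(f(S)+D_{M'})\cap[0,1]^p,\\ && v\in\Omega'\end{array}$$

satisfies:

(i) $G'(v)-f(x)\notin D_{M'}$, for every feasible $v$ and every $x\in S$;

(ii) every point of $[0,1]^p$ outside $f(S)+D_M$ is the value of a feasible point.

In particular, if $x^0$ is properly efficient for (VP) with bound $M$, then $f(x^0)$ is attained in $(\mathrm{VD})'$ at a properly efficient point with bound $M'$.

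**Proof.** *Step 1: choice of $\omega$.* There is $\kappa\in(0,1]$ such that

$$\max_j(d_j-c_j)\ge\kappa\|d-c\|,\qquad\text{for all } d\in\operatorname{cl}D_{M'},\ c\notin D_M. \tag{6}$$

Indeed, by homogeneity and compactness, it suffices to show that $d\le c$ forces $c=d=0$. If $d\le c$, then $d\notin D_M$. Hence

$$M'\|d^-\|\le\|d^+\|\le M\|d^-\|,$$

and so $d=0$. Then $c\ge0$, and $c\notin D_M$ gives $c=0$.

In (3), we now take

$$\omega=\gamma\sum_{j=1}^p[b(s_j)-b(t_j)]^{2m},\qquad \gamma=\theta^2\kappa^{2m}/(4p).$$

For fixed $t$, $L_i(s,t)$ is a polynomial of degree at most $2mp$ in the $3p$ quantities $b(s_j),w(s_j),q(s_j)$. Let $\Phi'(s)\in R^{N'}$ be the vector of all their monomials of degree at most $2mp$. Then

$$L_i(s,t)=\langle a'_i(t),\Phi'(s)\rangle,$$

where the maps $a_i'$ are continuous. Let $A>0$ bound their Euclidean norms.

For $y\in[0,1]^p$, let $\sigma'(y)\in\Gamma^p$ be a fixed choice of binary expansions of $y_1,\dots,y_p$. Put

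$$\Omega'=\operatorname{conv}\Phi'(\Gamma^p),\qquad \xi'(z)=\Phi'(\sigma'(z)),\qquad a'(y)=\sum_ia_i'(\sigma'(y)).$$

If $y_j-z_j\ge\kappa\|y-z\|>0$, then (2) gives $\omega\le\rho(s_j,t_j)/2$ for $s=\sigma'(z)$ and $t=\sigma'(y)$. Thus, Lemma 3.2(b) yields

$$y_j-z_j\ge\kappa\|y-z\|>0\ \Longrightarrow\ \langle a_j'(\sigma'(y)),\xi'(z)\rangle>0\ \text{ and }\ \langle a'(y),\xi'(z)\rangle>0. \tag{7}$$

*Step 2: the objectives.* Let $r(\delta)=\gamma^p\delta^{2mp}/(16pA)$, for $\delta\ge0$. For $u\in[0,1]$, let $C_i'(u)$ be the convex hull of the closed Euclidean balls with center $\Phi'(s)$ and radius $r(b(s_i)-u)$, taken over all $s$ with $b(s_i)\ge u$. These sets decrease as $u$ increases, and $\Omega'\subset C_i'(0)$. Define

$$G_i'(v)=\max\{u\in[0,1]:v\in C_i'(u)\},\qquad v\in\Omega'.$$

As before, $\{(v,u):v\in C'_i(u)\}$ is compact. So $G'_i$ is well defined, quasiconcave, and upper semicontinuous.

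We have $r(\delta+\delta')\ge r(\delta)+r(\delta')$. Hence, for $u'<u$, the set $C_i'(u')$ contains the $r(u-u')$-neighborhood of $C_i'(u)$. This shows that $G_i'$ is lower semicontinuous as well.

Suppose that $b(t_i)<u\le b(s_i)$, and put $\delta=b(s_i)-b(t_i)$. Then $\Pi\ge(\gamma\delta^{2m})^p$, and Lemma 3.2(a) gives $L_i(s,t)\le-2Ar(\delta)$. The ball centered at $\Phi'(s)$ in the definition of $C'_i(u)$ has radius at most $r(\delta)$. So $\langle a_i'(t),\cdot\rangle$ is negative on this ball. Taking convex hulls, we obtain

$$y_i<G_i'(v)\ \Longrightarrow\ \langle a_i'(\sigma'(y)),v\rangle<0. \tag{8}$$

Clearly, $G'(\xi'(z))\ge z$. If the $i$th inequality were strict, then (7) and (8) would contradict each other for $y=z+\delta e_i$ with $\delta>0$ small. Hence $G'(\xi'(z))=z$.

*Step 3: duality.* Suppose that $v\in\Omega'$ and that $G'(v)$ belongs to the open set $f(S)+D_{M'}$. For small $\delta>0$, the point $y$ with $y_i=\max(G_i'(v)-\delta,0)$ also belongs to this set.

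If $G_i'(v)>0$, then (8) gives $\langle a_i'(\sigma'(y)),v\rangle<0$. This occurs for at least one $i$, because $f\ge0$ and every vector of $D_{M'}$ has a positive coordinate. If $G_i'(v)=0$, then the expansion of $y_i$ is the zero sequence, and Lemma 3.2 gives $\langle a_i'(\sigma'(y)),v\rangle\le0$. Thus $\langle a'(y),v\rangle<0$, and $v$ is infeasible. This proves (i).

Finally, let $z\in[0,1]^p\setminus(f(S)+D_M)$, and let $y=f(x)+d\in[0,1]^p$ with $d\in D_{M'}$. The vector $c=z-f(x)$ does not belong to $D_M$, and $y-z=d-c\ne0$. By (6) and (7), $\langle a'(y),\xi'(z)\rangle>0$. So $\xi'(z)$ is feasible, and (ii) follows.

The last assertion is obtained from (ii) with $z=f(x^0)$ and (i) with $x=x^0$. □

**Remark 4.2.** Counterexample 2.2 shows that, for $p=4$, the map $G$ in Corollary 3.1(a) cannot be made continuous, even if it is allowed to depend on $W$. After rescaling, it shows also that $D_M$ and $D_{M'}$ cannot be replaced by $\operatorname{int}R^p_+$ in Theorem 4.2.

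**Remark 4.3.** These are structural results, and we make no algorithmic claim. The duals are semi-infinite, their objectives are not claimed to be differentiable, and checking dual feasibility involves all of $S$.

## 5. Lower Bound for the Dimension

The dimension in Theorem 3.1 grows exponentially with $p$. This cannot be avoided by any Borel lifting that serves all problems at once.

**Theorem 5.1.** Let $\Omega\subset R^n$ be convex, let $G:\Omega\to R^p$ have quasiconcave components, and let $\xi:R^p\to\Omega$ be a Borel map with $G(\xi(z))=z$ for all $z$. If (5) holds for every finite set $Z$, then $n\ge2^p-1$.

**Proof.** Let $y\in R^p$. Quasiconcavity gives $G>y$ on the convex hull of $\{\xi(z):z>y\}$. By (5), $G>y$ holds nowhere on the convex hull of $\{\xi(z):z\not>y\}$. So these two convex hulls are disjoint.

The restriction of $\xi$ to some comeager set is continuous (Ref. 20, Theorem 8.38). By the Kuratowski–Mycielski theorem (Ref. 20, Theorem 19.1), there is a Cantor set in $R$ all of whose $p$-tuples of distinct points belong to this comeager set. Splitting it, we obtain Cantor sets $P_1,\dots,P_p$ such that $\xi$ is continuous on $P=P_1\times\dots\times P_p$.

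A *box* is a product of nonempty relatively clopen subsets of the $P_i$. There are countably many boxes. For $X\subset P$, let $V(X)$ be the linear span of the vectors $(1,\xi(z))$, $z\in X$. For a box $B=B_1\times\dots\times B_p$ and $u\in B_i$, put

$$B^i(u)=\{z\in B:z_i=u\},\qquad \delta_i(B)=\max_{u\in B_i}\dim V(B^i(u)).$$

Choose $B$ so as to minimize $\dim V(B)+\sum_i\delta_i(B)$. Then every box $\tilde B\subset B$ satisfies $V(\tilde B)=V(B)$ and $\delta_i(\tilde B)=\delta_i(B)$.

The function $u\mapsto\dim V(\tilde B^i(u))$ is lower semicontinuous. It takes its maximum $\delta_i(B)$ on an open subset of $\tilde B_i$. This subset is dense, as one sees by shrinking $\tilde B_i$. By the Baire theorem, there is therefore a comeager set $T_i\subset B_i$ such that

$$V(\tilde B^i(u))=V(B^i(u)),\qquad\text{for all boxes } \tilde B\subset B \text{ and all } u\in T_i\cap\tilde B_i. \tag{9}$$

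After removing a countable set, we may assume that each point of $T_i$ is a limit from the right of points of $B_i$.

For $y\in B$, let $X(y)=\bigcup_iB^i(y_i)$. We claim that

$$V(X(y))\ne V(B),\qquad\text{for all } y\in T_1\times\dots\times T_p. \tag{10}$$

Indeed, disjoint nonempty convex sets in $R^n$ can be properly separated. So there is an affine function $h$ such that $h\circ\xi$ is not identically zero on $B$, is nonnegative on $\{z\in B:z>y\}$, and is nonpositive on the rest of $B$. By continuity, $h\circ\xi$ vanishes on

$$\{z\in B:z_i=y_i,\ z_j>y_j\ \text{for } j\ne i\}.$$

This set contains $\tilde B^i(y_i)$ for a suitable box $\tilde B\subset B$. By (9), $h\circ\xi$ vanishes on $B^i(y_i)$, for each $i$. This proves (10).

The function $y\mapsto\dim V(X(y))$ is lower semicontinuous on $B$. It is therefore equal to its maximum $\delta$ on some box $B^*\subset B$. By (10), $\delta<\dim V(B)$. Call a pair $(y,z)\in B^*\times B^*$ *good* if

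$$\dim V(X(y)\cup\{z\})=\delta+1.$$

The good pairs form an open set, by lower semicontinuity. They form a dense set, because $V(\tilde B)=V(B)$ for every box $\tilde B\subset B$.

For each $J\subset\{1,\dots,p\}$, interchanging $y_i$ and $z_i$ for $i\in J$ is a homeomorphism of $B^*\times B^*$. Hence there is a pair $(y,z)$ that is good after each of these $2^p$ interchanges. In particular, $y_i\ne z_i$ for all $i$.

Let $c$ be one of the $2^p$ points of $\prod_i\{y_i,z_i\}$, and let $c'$ be the point that differs from $c$ in every coordinate. All the points other than $c$ belong to $X(c')$, whereas $(1,\xi(c))\notin V(X(c'))$. The $2^p$ vectors $(1,\xi(c))\in R^{n+1}$ are therefore linearly independent. □

**Remark 5.1.** The least dimension of a universal Borel lifting thus lies between $2^p-1$ and $(p+3)3^{p-1}$. We have not determined its exact rate of growth. Theorem 5.1 does not exclude smaller duals designed for a single problem.
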